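\documentclass[twocolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{enumerate}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{High and Low Intensity Capacity of ISI-Free Molecular Communication with a General Production Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a Molecular Communication (MC) system whose transmitter refills its storage unit according to a non-decreasing function $f$, with a largest production of $\Delta<\infty$ moles per time-slot. The channel is Poisson with gain $p_0$, and has neither Inter-symbol Interference (ISI) nor background noise. Bafghi, Gohari, Mirmohseni and Nasiri-Kenari placed its capacity $\cC$ between the peak-limited and the average-limited Poisson capacities. These bounds stay $1.05$ bits apart at high intensity, and their ratio diverges at low intensity. We close the gap in both limits. Our main result is
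$\sqrt N\le e^{\cC/2}\le \sqrt N+3$,
where $N=\lambda_f\sqrt{p_0/(2\pi e)}$ and $\lambda_f$ is the generalized principal eigenvalue of an integral operator built from $f$. This gives $\cC$ to within $9(p_0\Delta)^{-1/4}$ nats, for finite or infinite storage and without any continuity assumption. The order of this error is optimal over the class of all such $f$. For each fixed $f$, we also find the exact first-order behavior of $\cC$ as $p_0\to0$. Finally, when the largest production is attained, we give a necessary and sufficient condition for the peak-limited bound to equal the capacity.
\end{abstract}

\section{Introduction}
A transmitter in diffusion based Molecular Communication (MC) can release only the molecules that it has already produced. Since production is a chemical process, its speed may depend on how full the storage unit is. Each release therefore changes both the stock and the future supply.

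Bafghi \emph{et al.}~\cite{bafghi} modeled this by a production function: a stock of $s$ moles grows to $f(s)$ moles in one time-slot. Let $\Delta$ be the supremum of $f(s)-s$. For the Poisson channel with gain $p_0$ and without Inter-symbol Interference (ISI), their main theorem \cite[Theorem~1]{bafghi} states that
\begin{equation}\label{eq:old}
\tilde R_\Delta\le \cC\le R_\Delta,
\end{equation}
where $\tilde R_\Delta$ and $R_\Delta$ are the capacities under the constraints $X\le\Delta$ and $\E[X]\le\Delta$, respectively. We call $\rho=p_0\Delta$ the \emph{intensity}. As $\rho\to\infty$, we have \cite{LM}
\begin{equation}\label{eq:LM}
\tilde R_\Delta=\tfrac12\log\tfrac{2\rho}{\pi e}+o(1),\qquad R_\Delta=\tfrac12\log\rho+o(1),
\end{equation}
so a gap of $0.726$ nats ($1.05$ bits) remains. As $\rho\to0$, the lower bound is linear in $\rho$, while $R_\Delta\sim\rho\log(1/\rho)$ \cite{LSVW}. Thus, \eqref{eq:old} does not even give the order of the capacity at low intensity.

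In this paper, we keep the same ISI-free model and allow any non-decreasing $f$ with $f(s)\ge s$ and $0<\Delta<\infty$. We begin with a pair of bounds that contains \eqref{eq:old} as a special case. From it we derive our main result, Theorem~\ref{thm:high}, which implies that
\[
0\le \cC-\frac12\log\frac{p_0}{2\pi e}-\log\lambda_f\le 9\rho^{-1/4}
\]
for all $f$ and $p_0$. Here $\lambda_f$ is the exponential growth rate of the iterates of the operator
\begin{equation}\label{eq:op}
h\ \longmapsto\ \Big(u\mapsto\int_0^{f(u)}\frac{h(v)}{\sqrt{f(u)-v}}\,dv\Big).
\end{equation}
A staircase production function shows that the exponent $1/4$ cannot be improved. Next, we turn to low intensity. We give an explicit expression that is within a universal factor of $\cC$ when $\rho\le1$, and we find the exact first-order term of $\cC$ as $p_0\to0$ with $f$ fixed.

\subsection{Related works}
In addition to \eqref{eq:old}, the work \cite{bafghi} gives a lower bound with Markov inputs for finite storage. It also shows that $\cC=R_\Delta$ if the storage is infinite and $f(s)-s\to\Delta$ as $s\to\infty$, using the save-and-transmit scheme of Ozel and Ulukus \cite{OU}. Modulation design under limited production and storage is studied in \cite{khal}.

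The closest work to ours is that of Jog and Anantharam \cite{JA}. They consider a Gaussian channel with a finite battery and a constant recharge rate, which corresponds to $f(s)=\min(s+\Delta,\varphi)$. They prove that the growth rate of the volume of the admissible sequences gives the low-noise capacity up to an unspecified $o(1)$ term, and they evaluate this rate through an operator with an inverse square root kernel. The idea of expressing capacity by such a growth rate is theirs. Their converse uses Steiner's formula and so needs a convex constraint set. Our constraint sets need not be convex, and our converse uses monotonicity instead. Volume-based lower bounds for the Gaussian channel with other constraints are given in \cite{MS}. For random energy arrivals, the Gaussian capacity is approximated within a constant gap in \cite{SNO}.

Another line of work concerns the Poisson channel with memoryless constraints. The expansions \eqref{eq:LM} are due to Lapidoth and Moser \cite{LM}. Under a peak constraint, which is the case of constant $f$, Fan \emph{et al.} \cite{fan} obtained the high intensity expansion to all orders, and for that one function their expansion is finer than ours. Our converse starts from the digamma test distribution in the work of Cheraghchi and Ribeiro \cite{CR}. Our low intensity formula uses the functional that governs the continuous-time Poisson channel \cite{davis}. To our knowledge, neither limit had been determined for a general production function. The main new tools are the converse in Theorem~\ref{thm:gen}(b) and the eigenvalue inequality in Lemma~\ref{lem:atom}.

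Section~\ref{sec:model} describes the model. Section~\ref{sec:any} contains the general bounds and examines equality in \eqref{eq:old}. High and low intensity are treated in Sections~\ref{sec:high} and~\ref{sec:low}, and Section~\ref{sec:conc} concludes. Lemma~\ref{lem:atom} is proved in the Appendix.

\section{System Model}\label{sec:model}
\subsection{Notation and Definitions}
Logarithms are natural. We write $x^n=(x_1,\dots,x_n)$ and $t^+=\max(t,0)$. For $Z\ge0$, let
\[
\Ent(Z)=\E[Z\log Z]-\E[Z]\log\E[Z]\ge0 .
\]
Measures on $[0,\infty)$ are assumed finite on bounded sets. The unit mass at zero is $\delta_0$, and $\nu^n$ is the $n$-fold product of $\nu$. We write $\nu\preceq\nu'$ if $\nu[0,a]\le\nu'[0,a]$ for all $a\ge0$. A subset of $[0,\infty)^n$ is \emph{down-closed} if it contains the box $\prod_i[0,x_i]$ whenever it contains $x^n$.

\subsection{Channel Model}
If $x_i$ moles are released in time-slot $i$, the receiver observes $Y_i\sim\textrm{Poisson}(p_0x_i)$, independently across time-slots. We denote this law by $W_{x_i}=W(\cdot|x_i)$.

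A \emph{weight} is a function $q:\{0,1,\dots\}\to(0,\infty)$ such that $|\log q(y)|$ grows at most polynomially. It need not be summable. For a weight $q$, the quantity
\[
D(W_x\|q)=\sum_yW(y|x)\log\frac{W(y|x)}{q(y)}
\]
is finite and continuous in $x$.

\subsection{Transmitter Model}
The function $f$ is non-decreasing and satisfies $f(s)\ge s$. Its $k$-th iterate is $f^k$, and the storage size is $\varphi=\lim_kf^k(0)\le\infty$. The set of reachable levels is $\cS=\bigcup_k[0,f^k(0)]$, and $f$ maps $\cS$ into itself. Let
\begin{equation}\label{eq:Dk}
\Delta_k=\sup_{u\in\cS}\big(f^k(u)-u\big),\qquad \Delta=\Delta_1 .
\end{equation}
Then $\Delta_0=0$ and $\Delta_{k+1}\le\Delta_k+\Delta$. Throughout, we assume that $0<\Delta<\infty$.

Let $u_i$ be the level just after the $i$-th release, so that
\[
u_i=f(u_{i-1})-x_i .
\]
For $u\in\cS$, let $\cA_n(u)$ be the set of words $x^n\in[0,\infty)^n$ that keep $u_1,\dots,u_n\ge0$ when $u_0=u$. Let $\cL_n(u)$ be the subset on which $u_n\ge u$. We call its elements \emph{loops} at $u$. The storage is initially empty, so codewords must lie in $\cA_n=\cA_n(0)=\cL_n(0)$.

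Raising $u_0$ or lowering a release cannot lower any later level. This has three consequences.
\begin{enumerate}[(P1)]
\item $\cA_n(u)$ is a bounded, down-closed Borel set, and it grows with $u$.
\item $\cL_n(u)\times\cL_l(u)\subseteq\cL_{n+l}(u)$. Moreover, $[0,f(u)-u]\subseteq\cL_1(u)$.
\item For each $u\in\cS$ there is a finite $k(u)$ such that $k(u)$ idle time-slots bring any level to at least $u$.
\end{enumerate}

\begin{defi}
For a measure $\nu$ on $[0,\infty)$, let
\[
\Lambda(\nu)=\sup_{u\in\cS}\ \limsup_{n\to\infty}\ \nu^n(\cA_n(u))^{1/n},
\]
\[
(T_\nu h)(u)=\int_{[0,f(u)]}h(f(u)-x)\,\nu(dx).
\]
\end{defi}

Observe that $\nu^n(\cA_n(u))=(T_\nu^n1)(u)$. Part (c) of the next lemma is the Collatz--Wielandt formula, which identifies $\Lambda(\nu)$ as the generalized principal eigenvalue of $T_\nu$.

\begin{lem}\label{lem:growth}
\begin{enumerate}[(a)]
\item $\nu^n(\cL_n(u))\le\Lambda(\nu)^n$ for all $n$ and $u$.
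\item If $\nu\preceq\nu'$, then $\nu^n(\cA_n(u))\le(\nu')^n(\cA_n(u))$, and hence $\Lambda(\nu)\le\Lambda(\nu')$.
\item $\Lambda(\nu)$ is the infimum of those $t>0$ for which some Borel function $h:\cS\to[1,\infty)$ satisfies $T_\nu h\le th$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
By (P2), $\nu^n(\cL_n(u))^j\le\nu^{nj}(\cA_{nj}(u))$ for all $j$, which gives (a). For (b), replace $\nu$ by $\nu'$ in one coordinate at a time. By (P1), each one-dimensional section has the form $[0,a]$ or $[0,a)$. For (c), the inequality $T_\nu h\le th$ gives $T_\nu^n1\le t^nh$, so $\Lambda(\nu)\le t$. Conversely, if $t>\Lambda(\nu)$, then $h=\sum_{n\ge0}t^{-n}T_\nu^n1$ is finite and non-decreasing, and $h=1+t^{-1}T_\nu h$.
\end{IEEEproof}

\begin{defi}
A random variable $X\ge0$ with finitely many values is \emph{feasible}, written $X\in\Pi$, if it can be coupled with two identically distributed variables $U,V$, taking finitely many values in $\cS$, such that $X\le f(U)-V$.
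\end{defi}

A feasible $X$ satisfies $X\le\varphi$ and $\E[X]\le\E[f(U)-U]\le\Delta$.

\subsection{Channel Capacity}
The capacity $\cC$ is the supremum of the rates, in nats per time-slot, at which codes with codewords in $\cA_n$ can attain a vanishing average error probability.

\begin{lem}\label{lem:code}
\begin{enumerate}[(a)]
\item A random word $X^n$ in $\cL_n(u)$ gives $\cC\ge I(X^n;Y^n)/n$. A random word in $\cA_n(u)$ gives $\cC\ge I(X^n;Y^n)/(n+k(u))$.
\item $\cC\le\sup I(X^n;Y^n)/n$, where the supremum is over all $n$ and all finitely valued $X^n$ in $\cA_n$. For such a word and an independent uniform index $K\in\{1,\dots,n\}$, we have $X_K\in\Pi$.
\item If $X\in\Pi$, there is $u\in\cS$ such that, for every $n$, some finitely valued $X^n$ in $\cA_n(u)$ has all its letters distributed as $X$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) After waiting once for $k(u)$ time-slots, the transmitter can concatenate loops at $u$ freely. The coding theorem for the memoryless channel whose letters are these loops gives the first claim. A word in $\cA_n(u)$ preceded by $k(u)$ zeros is a loop at $0$, which gives the second.

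(b) The bound is Fano's inequality. For feasibility, take $U=u_{K-1}$, and take $V=u_K$ if $K<n$ and $V=0$ if $K=n$. These have the same law because $u_0=0$.

(c) Let $V_0$ be distributed as $U$. Draw $(X_i,V_i)$ from the conditional law of $(X,V)$ given $U=V_{i-1}$. Then each $V_i$ is distributed as $U$, and each $X_i$ as $X$. If $u_0$ is the largest value of $U$, induction gives $u_i\ge f(V_{i-1})-X_i\ge V_i\ge0$.
\end{IEEEproof}

Replacing $f(s)$ by $p_0f(s/p_0)$ and the gain by $1$ leaves $\cC$ unchanged. We therefore take $p_0=1$, so that $\rho=\Delta$, in the proofs of Theorems~\ref{thm:gen}--\ref{thm:low}.

\section{MC Network With Arbitrary Intensity}\label{sec:any}
This section gives two bounds that hold for every $f$ and $p_0$. Part (a) below applies the variational inequality behind Blahut's algorithm \cite{blahut} to the set $\cA_n(u)$. Part (b) is a duality bound whose test distribution is assembled from an increasing family of weights.

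\begin{thm}\label{thm:gen}
\begin{enumerate}[(a)]
\item Let $\mu$ be a measure such that $m(y)=\int W(y|x)\mu(dx)$ is a weight. Let $\nu(dx)=e^{D(W_x\|m)}\mu(dx)$. Then
\[
\cC\ge\log\Lambda(\nu).
\]
\item Let $(q_a)_{a\ge0}$ be weights such that each $q_a(y)$ is continuous and non-decreasing in $a$. Let $\nu$ satisfy $\sum_yq_a(y)\le\nu[0,a]$ for all $a$. Then
\[
\cC\le\log\Lambda(\nu)+\sup_{X\in\Pi}\E\big[D(W_X\|q_X)\big].
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Fix $u$ and $n$ with $Z=\nu^n(\cA_n(u))>0$. Let $X^n$ follow the normalized restriction of $\nu^n$ to $\cA_n(u)$. On this set, its density with respect to $\mu^n$ is
\[
g(x^n)=Z^{-1}\exp\sum_iD(W_{x_i}\|m).
\]
Let $P$ be the law of $Y^n$, and let $m^n(y^n)=\prod_im(y_i)$. Then
\begin{align*}
I(X^n;Y^n)&=\sum_i\E[D(W_{X_i}\|m)]+\E\log\frac{m^n(Y^n)}{P(Y^n)}\\
&=\log Z-\E\log\frac{P(Y^n)}{g(X^n)m^n(Y^n)}.
\end{align*}
The last ratio has expectation
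\[
\sum_{y^n}\frac{P(y^n)}{m^n(y^n)}\int_{\cA_n(u)}W(y^n|x^n)\,\mu^n(dx^n)\le1 .
\]
Hence $I(X^n;Y^n)\ge\log Z$ by Jensen's inequality. The claim follows from Lemma~\ref{lem:code}(a) by letting $n\to\infty$ and taking the supremum over $u$.

(b) Let $\xi_y$ be the measure with $\xi_y[0,a]=q_a(y)$, and define
\[
Q(y^n)=(\xi_{y_1}\times\dots\times\xi_{y_n})(\cA_n).
\]
Since $\sum_y\xi_y\preceq\nu$, Lemma~\ref{lem:growth}(a) and (b) bound the total mass:
\[
|Q|=\Big(\sum_y\xi_y\Big)^n(\cA_n)\le\Lambda(\nu)^n .
\]
If $x^n\in\cA_n$, then the box $\prod_i[0,x_i]$ lies in $\cA_n$, so $Q(y^n)\ge\prod_iq_{x_i}(y_i)$. For any finitely valued $X^n$ in $\cA_n$, we obtain
\begin{align*}
I(X^n;Y^n)&\le\E\log\frac{W(Y^n|X^n)}{Q(Y^n)/|Q|}\\
&\le n\log\Lambda(\nu)+\sum_i\E[D(W_{X_i}\|q_{X_i})].
\end{align*}
Lemma~\ref{lem:code}(b) completes the proof.
\end{IEEEproof}

\begin{remark}
\emph{Theorem~\ref{thm:gen} contains \eqref{eq:old}. In (a), let $\mu\ne\delta_0$ be a probability measure on $[0,c]$ with $c<\Delta$. By (P2), Lemma~\ref{lem:growth}(a) and Jensen's inequality, $\Lambda(\nu)\ge\nu[0,c]\ge e^{I(X;Y)}$. Optimizing $\mu$ and letting $c\uparrow\Delta$ gives $\tilde R_\Delta$. In (b), let $\nu=\delta_0$ and let every $q_a$ be the output law $Q^*$ that achieves $R_\Delta$. The optimality condition $D(W_x\|Q^*)\le R_\Delta+\beta(x-\Delta)$, which holds for some $\beta\ge0$ \cite{CR}, gives $R_\Delta$.}
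\end{remark}

We now ask when the bounds in \eqref{eq:old} are tight. We use the following known facts \cite{shamai,cao,CR}. Under a peak constraint, with or without an average constraint, an optimal input exists. The input $\tilde P$ that achieves $\tilde R_\Delta$ has mass at both $0$ and $\Delta$, and its output law $\tilde Q$ satisfies $D(W_x\|\tilde Q)=\tilde R_\Delta$ at these two points. Any input that achieves $R_\Delta$ has unbounded support.

\begin{thm}\label{thm:eq}
\begin{enumerate}[(a)]
\item If $\varphi<\infty$, then $\cC<R_\Delta$.
\item Assume that $f(u^*)-u^*=\Delta$ for some $u^*\in\cS$. Then $\cC=\tilde R_\Delta$ if and only if
\begin{equation}\label{eq:crit}
\E[D(W_X\|\tilde Q)]\le\tilde R_\Delta\quad\text{for all }X\in\Pi .
\end{equation}
This condition fails for every $p_0$ if $\Delta_2>\Delta$, and in particular if $f$ is strictly increasing.
\end{enumerate}
\end{thm}
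\begin{IEEEproof}
(a) Lemma~\ref{lem:code}(b) and the concavity of mutual information bound $\cC$ by the capacity under the constraints $X\le\varphi$ and $\E[X]\le\Delta$. This capacity is attained by a bounded input, so it is less than $R_\Delta$.

(b) Write $d(x)=D(W_x\|\tilde Q)\ge0$. If \eqref{eq:crit} holds, Theorem~\ref{thm:gen}(b) with $q_a=\tilde Q$ and $\nu=\delta_0$ gives $\cC\le\tilde R_\Delta$, and \eqref{eq:old} gives equality.

Suppose instead that $\E[d(X)]>\tilde R_\Delta$ for some $X\in\Pi$. By Lemma~\ref{lem:code}(c), there is $u$ such that each $\cA_n(u)$ contains a word with $\sum_id(x_i)\ge n\E[d(X)]$. Put $k(u)$ zeros before this word and $k(u^*)$ zeros after it. For large $n$, the result is a loop $w$ at $u^*$, of some length $l$, with
\[
D(W_w\|\tilde Q^l)=\sum_id(w_i)>l\tilde R_\Delta .
\]
By (P2), $[0,\Delta]^l\subseteq\cL_l(u^*)$. Send $w$ with probability $\alpha$, and otherwise draw the word from $\tilde P^l$. If $Q_\alpha$ is the output law, then
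\[
I(X^l;Y^l)\ge(1-\alpha)\,l\tilde R_\Delta+\alpha D(W_w\|Q_\alpha).
\]
As $\alpha\to0$, we have $Q_\alpha\to\tilde Q^l$. By lower semicontinuity of divergence, the right side exceeds $l\tilde R_\Delta$ for small $\alpha>0$. Lemma~\ref{lem:code}(a) gives $\cC>\tilde R_\Delta$.

For the last claim, note that $(y+1)W(y+1|x)=xW(y|x)$, so $(y+1)\tilde Q(y+1)\le\Delta\tilde Q(y)$. With $Y\sim W_x$, differentiation gives
\[
d'(x)=\log x-\E\log\frac{(Y+1)\tilde Q(Y+1)}{\tilde Q(Y)}\ge\log\frac x\Delta .
\]
Thus $d(x)>\tilde R_\Delta=d(0)$ for $x>\Delta$. If $\Delta_2>\Delta$, choose $u$ with $a=f^2(u)-u>\Delta$. Let $(U,X,V)$ be uniform on the two triples $(u,0,f(u))$ and $(f(u),a,u)$. This $X$ violates \eqref{eq:crit}. Finally, a strictly increasing $f$ has $f^2(u^*)>f(u^*)$, so $\Delta_2>\Delta$.
\end{IEEEproof}

\section{MC Network With High Intensity}\label{sec:high}
The measure $dx/\sqrt x$ is the Jeffreys measure of the Poisson family, and its operator is \eqref{eq:op}. Define
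\[
\lambda_f=\Lambda\big(dx/\sqrt x\big),\qquad N=\lambda_f\sqrt{\frac{p_0}{2\pi e}} .
\]
The number $\lambda_f$ does not depend on $p_0$, and $N$ is unchanged by the normalization to $p_0=1$. We have
\begin{equation}\label{eq:range}
2\sqrt\Delta\le\lambda_f\le\sqrt{2\pi e\Delta}.
\end{equation}
The first inequality follows from (P2) and Lemma~\ref{lem:growth}(a). The second follows from Lemma~\ref{lem:growth}(c) with $h(u)=e^{u/(2\Delta)}$. The two ends of \eqref{eq:range} correspond to the two expansions in \eqref{eq:LM}. The main result of the paper locates the capacity between them.

\begin{thm}\label{thm:high}
For every $p_0>0$ and every non-decreasing $f$ with $f(s)\ge s$ and $0<\Delta<\infty$,
\begin{equation}\label{eq:main}
\log N\le\cC\le2\log\big(\sqrt N+3\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:err}
0\le\cC-\log N\le9\rho^{-1/4}.
\end{equation}
For $f(s)=\Delta(\lfloor s/\Delta\rfloor+1)$ and every $p_0$,
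\begin{equation}\label{eq:sharp}
\cC-\log N\ge\log\big(1+0.3\,\rho^{-1/4}\big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\sigma(dx)=dx/\sqrt{2\pi ex}$, so that $N=\Lambda(\sigma)$. In the coordinate $z=\sqrt x$, this measure is $\gamma\,dz$, where $\gamma=\sqrt{2/(\pi e)}<0.484$.

\emph{Step 1: Lower bound.}
Apply Theorem~\ref{thm:gen}(a) with $\mu=\delta_0+dx$. The Lebesgue part is the reference measure used in \cite{LM}. Here $m(0)=2$ and $m(y)=1$ for $y\ge1$, so
\[
\nu(dx)=\tfrac12\delta_0(dx)+e^{-H(W_x)}\,2^{-e^{-x}}dx .
\]
We use the entropy bound $H(W_x)\le\frac12\log\big(2\pi e(x+\frac1{12})\big)$ \cite{LM}, together with $2^{-e^{-x}}\ge1-e^{-x}\log2$. These give
\begin{align*}
\nu[0,a]&\ge\frac12+\int_0^a\!\frac{dx}{\sqrt{2\pi e(x+\frac1{12})}}-\int_0^\infty\!\frac{e^{-x}\log2}{\sqrt{2\pi ex}}dx\\
&\ge\sigma[0,a]+\frac12-\frac{\gamma}{\sqrt{12}}-\frac{\log2}{\sqrt{2e}}\\
&\ge\sigma[0,a]+0.06 .
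\end{align*}
By Lemma~\ref{lem:growth}(b),
\begin{equation}\label{eq:lower}
e^{\cC}\ge\Lambda(\sigma+0.06\,\delta_0)\ge N .
\end{equation}

\emph{Step 2: An increasing family of weights.}
Now let $m(0)=1$ and $m(y)=(2\pi ey)^{-1/2}$ for $y\ge1$. We claim that
\begin{equation}\label{eq:dig}
D(W_x\|m)\le0\quad\text{for all }x\ge0 .
\end{equation}
Let $\psi$ be the digamma function, with $0\psi(0)=0$, and let $m_\psi(y)=e^{y\psi(y)-y}/y!$. It is shown in \cite[Section~4.2]{CR} that $\E[Y\psi(Y)]\ge x\log x$ for $Y\sim W_x$. Hence
\[
D(W_x\|m_\psi)=x\log x-\E[Y\psi(Y)]\le0 .
\]
For $y\ge1$ we have $\psi(y)\le\log y-\frac1{2y}$ and $y!\ge\sqrt{2\pi y}\,(y/e)^y$. So $m_\psi\le m$, and \eqref{eq:dig} follows.

Set $r_a=\sqrt{\log(1+a)}$ and
\[
q_a(y)=m(y)\exp\Big(\frac1{1+y}-\big(\sqrt y-\sqrt a-r_a\big)^+\Big).
\]
These weights are continuous and non-decreasing in $a$.

Let $Y\sim W_a$ with $a>0$. For $b\ge a$, apply Chernoff's bound with $e^\theta=\sqrt{b/a}$ and use $\theta\ge1-e^{-\theta}$. This gives
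\[
\Prob[Y\ge b]\le e^{a(e^\theta-1)-\theta b}\le e^{-(\sqrt b-\sqrt a)^2}.
\]
Therefore
\[
\E\big(\sqrt Y-\sqrt a-r_a\big)^+\le\int_{r_a}^\infty e^{-t^2}dt\le e^{-r_a^2}=\frac1{1+a},
\]
and this bound is trivial for $a=0$. Jensen's inequality gives $\E[1/(1+Y)]\ge1/(1+a)$. Combining these with \eqref{eq:dig}, we get
\begin{equation}\label{eq:neg}
D(W_a\|q_a)\le0\quad\text{for all }a\ge0 .
\end{equation}

It remains to bound the mass of $q_a$. We have $q_a(0)=e$. For $y\ge1$, the inequality $e^{1/(1+y)}\le1+1/y$ gives
\[
q_a(y)\le\frac{m(y)}y+m(y)\,e^{-(\sqrt y-\sqrt a-r_a)^+}.
\]
The first terms sum to $\zeta(3/2)/\sqrt{2\pi e}<0.64$. The second term decreases in $y$, so its sum is at most its integral over $(0,\infty)$, which is $\gamma(\sqrt a+r_a+1)$. Moreover,
\[
r_a\le\tfrac12+\tfrac12\log(1+a)\le\tfrac12+\log(1+\sqrt a).
\]
Since $e+0.64+\frac32\gamma<5$, we conclude that
\[
\sum_yq_a(y)\le5+\gamma\int_0^{\sqrt a}\Big(1+\frac1{1+z}\Big)dz\le\nu[0,a],
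\]
where from now on
\[
\nu(dx)=5\delta_0(dx)+e^{1/(1+\sqrt x)}\sigma(dx).
\]
Theorem~\ref{thm:gen}(b) and \eqref{eq:neg} give $\cC\le\log\Lambda(\nu)$.

\emph{Step 3: Comparing $\Lambda(\nu)$ with $N$.}
For $\theta\ge0$, let
\[
\nu_\theta(dx)=5\delta_0(dx)+e^{\mathbf 1\{\sqrt x\le\theta\}}\sigma(dx).
\]
Since $(e-1)\gamma<1$, we have $\nu_\theta\preceq\sigma+(5+\theta)\delta_0$. Lemma~\ref{lem:growth} and Lemma~\ref{lem:atom} in the Appendix then give
\begin{equation}\label{eq:theta}
\nu_\theta^n(\cA_n)\le\Lambda(\nu_\theta)^n\le\big(\sqrt N+\sqrt{5+\theta}\big)^{2n}.
\end{equation}

Let $\Theta$ be a random variable with $\Prob[\Theta\ge z]=1/(1+z)$ for $z\ge0$. Let $F$ and $F_\theta$ be the densities of $\nu^n$ and $\nu_\theta^n$ with respect to $(5\delta_0+\sigma)^n$. Then $F=\exp\E[\log F_\Theta]$ pointwise. As in Kingman's convexity theorem for spectral radii \cite{kingman}, we apply H\"older's inequality, here in the form $\int\exp\E[\log F_\Theta]\le\exp\E[\log\int F_\Theta]$. This yields
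\begin{align*}
\nu^n(\cA_n)&\le\exp\E\big[\log\nu_\Theta^n(\cA_n)\big]\\
&\le\big(\sqrt N+\E\sqrt{5+\Theta}\big)^{2n},
\end{align*}
where the second line uses \eqref{eq:theta} and Jensen's inequality. Furthermore,
\begin{align*}
\E\sqrt{5+\Theta}&=\sqrt5+\int_{\sqrt5}^\infty\frac{ds}{s^2-4}\\
&=\sqrt5+\tfrac12\log(\sqrt5+2)<3 .
\end{align*}
Prefixing $k=k(u)$ zeros shows that $5^k\nu^n(\cA_n(u))\le\nu^{n+k}(\cA_{n+k})$ for every $u$. Hence $\Lambda(\nu)\le(\sqrt N+3)^2$, and \eqref{eq:main} is proved.

By \eqref{eq:main} and \eqref{eq:range},
\[
\cC-\log N\le\frac6{\sqrt N}\le6\Big(\frac{\pi e}{2\rho}\Big)^{1/4}<9\rho^{-1/4},
\]
which is \eqref{eq:err}.

\emph{Step 4: The staircase.}
Let $f(s)=\Delta(\lfloor s/\Delta\rfloor+1)$ and $\ell_i=\lfloor u_i/\Delta\rfloor$. Then
\[
\ell_i=\ell_{i-1}+1-\lceil x_i/\Delta\rceil,
\]
and a word is admissible exactly when all $\ell_i\ge0$.

Under $\sigma$, almost every letter is positive, so $\ell_i$ never increases. Thus at most $\ell_0$ letters exceed $\Delta$, and each letter is at most $f(u_0)$. It follows that $\sigma^n(\cA_n(u))$ is at most a polynomial in $n$ times $\sigma[0,\Delta]^n$. Together with \eqref{eq:range}, this gives $N=\sigma[0,\Delta]$.

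Under $\sigma+0.06\,\delta_0$, the letter sets $\{0\}$, $(0,\Delta]$ and $(\Delta,2\Delta]$ change $\ell_i$ by $+1$, $0$ and $-1$. Their masses are $0.06$, $N$ and $(\sqrt2-1)N$. Let $w=0.06(\sqrt2-1)N$. The words whose walk stays non-negative and returns to $0$ have total mass
\[
\sum_j\binom n{2j}\frac1{j+1}\binom{2j}j\,w^jN^{n-2j}.
\]
Since $\binom{2j}j\ge4^j/(2j+1)$, this sum grows at a rate of at least $N+2\sqrt w\ge N+0.3\sqrt N$. Now \eqref{eq:lower} and $N\le\sqrt\rho$ give \eqref{eq:sharp}.
\end{IEEEproof}

\begin{remark}
\emph{By \eqref{eq:err} and \eqref{eq:sharp}, the supremum of $\cC-\log N$ over all production functions of intensity $\rho$ has exact order $\rho^{-1/4}$ as $\rho\to\infty$. The constants are not optimized. The guarantee \eqref{eq:err} falls below the limiting gap of \eqref{eq:old} once $\rho$ exceeds about $2.4\times10^4$.}
\end{remark}

\begin{example}
\emph{Suppose that $f$ takes finitely many values $s_j$, on the sets $I_j$. The operator \eqref{eq:op} preserves the functions that are constant on each $I_j$. Hence $\lambda_f$ is the spectral radius of the matrix with entries $\int_{I_l\cap[0,s_j]}(s_j-v)^{-1/2}dv$. For instance, let $f=\Delta$ on $[0,\Delta/2)$ and $f=3\Delta/2$ on $[\Delta/2,3\Delta/2]$. The matrix is
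\[
\sqrt\Delta\begin{pmatrix}2-\sqrt2&\sqrt2\\ \sqrt6-2&2\end{pmatrix},
\]
so $\lambda_f\approx2.359\sqrt\Delta$, and $\cC-\frac12\log\rho$ tends to about $-0.561$. The bounds \eqref{eq:old} only confine this limit to $[-0.726,0]$.}
\end{example}

\section{MC Network With Low Intensity}\label{sec:low}
At low intensity, it pays to save molecules and release them in pulses. The relevant quantities are then the numbers $\Delta_k$ in \eqref{eq:Dk}, of which \eqref{eq:old} uses only the first. Define
\[
G=\sup_{k\ge1}\ \frac{1-e^{-p_0\Delta_k}}k\,\log(k+1).
\]

\begin{thm}\label{thm:low}
For every $f$ and $p_0$, we have $\cC\ge G/2$ and
\begin{equation}\label{eq:G}
-\rho\Big(2+\log\Big(1+\frac G\rho\Big)\Big)\le\cC-G\le2.4\rho .
\end{equation}
In particular, $G/2\le\cC\le7G$ whenever $\rho\le1$.
\end{thm}
\begin{IEEEproof}
Write $\eta(x)=1-e^{-x}$. For the lower bounds we use pulse position modulation. Fix $u\in\cS$ and integers $k,M\ge1$, and let $a=f^k(u)-u$. A frame consists of $M$ time-slots, in exactly one of which $a$ moles are released, followed by $k-1$ idle time-slots. Each frame is a loop at $f^{k-1}(u)$. The receiver sees the position of the pulse with probability $\eta(a)$, and otherwise sees nothing. Lemma~\ref{lem:code}(a), with the supremum over $u$, gives
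\[
\cC\ge\frac{\eta(\Delta_k)\log M}{M+k-1}.
\]
The choice $M=k+1$ gives $\cC\ge G/2$. For $0<\epsilon<1$, the choice $M=\lceil\epsilon(k+1)\rceil$ has $M+k-1\le(1+2\epsilon)k$. Since $\eta(\Delta_k)\le k\Delta$, we get
\[
(1+2\epsilon)\,\cC\ge G-\Delta\log(1/\epsilon),
\]
and therefore $\cC\ge G-2\epsilon G-\Delta\log(1/\epsilon)$. Taking $\epsilon=\Delta/(\Delta+G)$ proves the left side of \eqref{eq:G}.

For the upper bound, let $q(0)=1$ and $q(y)=\Delta2^{-y}$ for $y\ge1$. Since $W(y|x)\le\eta(x)$ for $y\ge1$,
\[
D(W_x\|q)\le\eta(x)\log\frac{\eta(x)}\Delta+x\log2 .
\]
Theorem~\ref{thm:gen}(b) with $q_a=q$ and $\nu=(1+\Delta)\delta_0$ gives
\begin{equation}\label{eq:lowup}
\cC\le\Delta(1+\log2)+\sup_{X\in\Pi}\E\Big[\eta(X)\log\frac{\eta(X)}\Delta\Big].
\end{equation}

Take a feasible $X$, with its pair $(U,V)$. Let
\[
\tau(s)=\min\{i\ge0:f^i(0)\ge s\}
\]
be the time needed to reach level $s$ from an empty storage unit, and put $J=\tau(U)+1-\tau(V)$. Then $\E[J]=1$. We have
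\[
V\le f(U)\le f^{\tau(U)+1}(0)=f^{\tau(V)+J}(0),
\]
and in particular $J\ge0$. If $\tau(V)\ge1$, then $V>f^{\tau(V)-1}(0)$, so $X\le\Delta_{J+1}$. If $\tau(V)=0$, then $X\le f^J(0)\le\Delta_{J+1}$ as well. Thus
\[
\eta(X)\le(J+1)\Delta,\qquad \eta(X)\le\eta(\Delta_J)+\Delta .
\]
Using $\log(J+1)\le J\log2$, we obtain
\begin{align*}
\eta(X)\log\frac{\eta(X)}\Delta&\le\big(\eta(\Delta_J)+\Delta\big)\log(J+1)\\
&\le J\,(G+\Delta\log2).
\end{align*}
Taking expectations in \eqref{eq:lowup} gives $\cC\le G+(1+2\log2)\Delta\le G+2.4\Delta$.

Finally, if $\rho\le1$, the term $k=1$ gives $G\ge(1-e^{-1})\rho\log2>0.43\rho$, so $\cC\le7G$.
\end{IEEEproof}

For a fixed production function, we can identify the first-order term exactly.

\begin{thm}\label{thm:slope}
Fix $f$, and let $\kappa_f=\sup_{X\in\Pi}\Ent(X)$. Then $\cC\le p_0\kappa_f$ for all $p_0$, and
\[
\lim_{p_0\to0}\frac{\cC}{p_0}=\kappa_f .
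\]
The number $\kappa_f$ is finite if and only if $\sup_k\Delta_k\log(k+1)/k<\infty$, which always holds for finite storage. If $\kappa_f=\infty$, then $\cC/G\to1$ as $p_0\to0$.
\end{thm}
\begin{IEEEproof}
Take $X^n$ and $K$ as in Lemma~\ref{lem:code}(b), and let $\bar x=\E[X_K]$. We may assume $\bar x>0$. Since $D(W_x\|W_{\bar x})=p_0\big(x\log(x/\bar x)-x+\bar x\big)$,
\[
\frac1nI(X^n;Y^n)\le\E[D(W_{X_K}\|W_{\bar x})]=p_0\,\Ent(X_K).
\]
Thus $\cC\le p_0\kappa_f$.

Conversely, let $X\in\Pi$, and take $u$ and $X^n$ from Lemma~\ref{lem:code}(c). We have
\[
I(X^n;Y^n)=\sum_{y^n}\Ent\big(W(y^n|X^n)\big),
\]
and all terms are non-negative. Keeping only the $n$ outputs that contain a single molecule gives
\[
I(X^n;Y^n)\ge p_0\sum_{i=1}^n\Ent\big(X_i\,e^{-p_0\sum_jX_j}\big).
\]
As $p_0\to0$, the sum tends to $n\,\Ent(X)$. By Lemma~\ref{lem:code}(a),
\[
\liminf_{p_0\to0}\frac\cC{p_0}\ge\frac n{n+k(u)}\,\Ent(X).
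\]
Letting $n\to\infty$ and optimizing over $X$ proves the limit.

As $p_0$ decreases to $0$, the ratio $G/p_0$ increases to $\sup_k\Delta_k\log(k+1)/k$. The finiteness criterion therefore follows from $G/2\le\cC\le G+2.4\rho$. For finite storage it holds because $\Delta_k\le\varphi$. If $\kappa_f=\infty$, then $G/\rho\to\infty$, and \eqref{eq:G} gives $\cC/G\to1$.
\end{IEEEproof}

\begin{example}
\emph{Let $f(s)=\min(s+\Delta,k\Delta)$ with an integer $k\ge3$. A feasible $X$ with mean $\bar x\le\Delta$ has
\[
\Ent(X)\le\bar x\log(k\Delta/\bar x)\le\Delta\log k .
\]
Releasing $k\Delta$ moles once every $k$ time-slots attains this value. Hence $\cC\sim\rho\log k$ as $p_0\to0$.}
\end{example}

\begin{example}
\emph{Let $f(s)=s+(\log(e+s))^{-\beta}$ with $0<\beta<1$. The production decreases with the level, so $\Delta_k=f^k(0)\sim k(\log k)^{-\beta}$. In the definition of $G$, the terms with $k>p_0^{-1}\log(1/p_0)$ are $O(p_0)$. The other terms are at most $(1+o(1))\,p_0(\log(1/p_0))^{1-\beta}$, and $k=\lceil1/p_0\rceil$ attains this. Hence
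\[
\cC\sim p_0\big(\log(1/p_0)\big)^{1-\beta}.
\]
Neither bound in \eqref{eq:old} has the right order for this transmitter.}
\end{example}

\section{Conclusions}\label{sec:conc}
We studied the ISI-free Poisson MC channel with a non-decreasing production function and a bounded production per time-slot. At high intensity, the capacity is determined by the single number $\lambda_f$, up to an error of order $\rho^{-1/4}$ that is uniform in $f$ and optimal in the worst case. At low intensity, the first-order term was found for each fixed $f$. When the largest production is attained, we also characterized the cases in which the peak-limited bound is the capacity.

We have not found the exact capacity of a general transmitter at a fixed intensity. Channels with ISI or with background noise are not covered by our results.

\appendix

The following lemma limits the effect of adding an atom at zero. Its bound does not depend on the regularity of $f$ or on the storage size.

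\begin{lem}\label{lem:atom}
Let $\sigma$ be a measure with a non-increasing density $g$ on $(0,\infty)$ and no mass at $0$. Assume that $0<\Lambda(\sigma)<\infty$. Then for every $b>0$,
\[
\sqrt{\Lambda(\sigma+b\delta_0)}\le\sqrt{\Lambda(\sigma)}+\sqrt b .
\]
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:atom}]
Write $\Lambda=\Lambda(\sigma)$ and $Z_n(u)=\sigma^n(\cA_n(u))$, with $Z_0=1$. Fix $t>\Lambda$ and let $h=\sum_{n\ge0}t^{-n}Z_n$. As in Lemma~\ref{lem:growth}(c), $h$ is finite on $\cS$ and $h=1+t^{-1}T_\sigma h$. For $u\in\cS$ and $s=f(u)$, this identity reads
\begin{equation}\label{eq:res}
h(u)=1+\frac1t\int_0^sg(s-v)h(v)\,dv .
\end{equation}
We first prove that
\begin{equation}\label{eq:harnack}
h(f(u))\le\frac t{t-\Lambda}\,h(u).
\end{equation}

Consider a word in $\cA_n(s)$, started from $u_0=s$. Let $j\in\{0,\dots,n\}$ be the last index with $u_j\ge s$. The first $j$ letters form a loop at $s$. By Lemma~\ref{lem:growth}(a), such loops have total mass at most $\Lambda^j$.

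If $j<n$, the next level is some $v\in[0,s)$. It is reached by releasing $f(u_j)-v\ge s-v$ moles. Since $g$ is non-increasing, this release has density at most $g(s-v)$. The remaining letters lie in $\cA_{n-j-1}(v)$. Summing over $j$, we get
\[
Z_n(s)\le\Lambda^n+\sum_{j=0}^{n-1}\Lambda^j\int_0^sg(s-v)Z_{n-j-1}(v)\,dv .
\]
Multiplying by $t^{-n}$ and summing over $n$ gives
\[
h(s)\le\frac1{1-\Lambda/t}\Big(1+\frac1t\int_0^sg(s-v)h(v)\,dv\Big).
\]
By \eqref{eq:res}, the bracket equals $h(u)$. This proves \eqref{eq:harnack}.

It follows that
\begin{align*}
(T_{\sigma+b\delta_0}h)(u)&=(T_\sigma h)(u)+b\,h(f(u))\\
&\le\Big(t+\frac{bt}{t-\Lambda}\Big)h(u).
\end{align*}
For $t=\Lambda+\sqrt{b\Lambda}$, the last factor equals $(\sqrt\Lambda+\sqrt b)^2$. Lemma~\ref{lem:growth}(c) completes the proof.
\end{IEEEproof}

\end{document}
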